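\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{Steering the entire flow of interacting agents\\ by terminal costs: a $\sqrt N$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this work is to determine how much of the evolution of $N$ noncooperative agents can be dictated by costs that depend only on their terminal states. We consider Brownian agents with quadratic control cost that interact through a bounded Lipschitz kernel and observe only their own state. Strategies may be randomized and terminal costs may differ between agents. If the costs are of size $o(\sqrt N)$, then in every Nash equilibrium each agent asymptotically follows a Schr\"odinger bridge. If their size may exceed $\sqrt N$ by a diverging factor, we construct costs and exact Nash equilibria which, as $N\to\infty$, reach any terminal distribution of finite cooperative energy, and spend only that energy. If in addition the mean field determines the distribution, equilibria can be made to follow any flow of distributions of finite energy, and growth faster than $\sqrt N$ is necessary for this.
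\end{abstract}

\section{Introduction}
A large population of agents can be steered in two ways. An authority may prescribe the controls, in which case the agents play a cooperative game. It may instead announce a cost and let each agent respond selfishly, in which case the outcome is a Nash equilibrium. The second option is most attractive when the cost is levied at the final time only, since trajectories then need not be monitored. In mean-field game (MFG) theory, a terminal cost selects where the agents end but gives no further say on how they travel. Given its end points, each agent moves as it would without control in the prevailing mean field. Agents also ignore their effect on one another, and may therefore spend more energy than cooperative agents would.

MFG theory goes back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. Prescribing the terminal distribution is the planning problem of Lions, see \cite{Por}. For linear interaction in the drift, Chen, Georgiou and Pavon \cite{CGP} showed that the map from terminal costs to terminal distributions is onto when a coupled Gramian is invertible. They also solved the cooperative problem and observed that the two solutions follow different flows. Bayraktar, Ding and Horikawa \cite{BDH} recently solved the noncooperative problem for nonlinear kinetic interactions. The nonlinear cooperative problem is the mean-field Schr\"odinger problem \cite{BCGL}. To influence more than the terminal distribution, earlier work changes the running cost \cite{CDDL} or uses payments that depend on the trajectory \cite{EMP,RTTY}.

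Our goal is to show that in the $N$-agent game terminal costs alone can do this, and to find how large they must be. We treat bounded Lipschitz interactions, nondegenerate noise, quadratic control cost, and decentralized strategies that may be randomized. Let $s_N$ be the permitted size of the terminal costs.
\begin{itemize}
\item If $s_N=o(\sqrt N)$, each agent in every equilibrium is close to a Schr\"odinger bridge, however irregular the costs are (Theorem \ref{thm:small}).
\item If $s_N/\sqrt N\to\infty$, suitable costs have an exact Nash equilibrium that attains the cooperative optimum in the limit (Theorem \ref{thm:coop}).
\item If the mean field determines the distribution, all flows of finite energy are limits of equilibria exactly when $s_N/\sqrt N\to\infty$ (Theorems \ref{thm:main} and \ref{thm:sharp}).
\end{itemize}
The positive results provide one equilibrium and do not assert its uniqueness. All but $o(N)$ agents face the same cost.

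The mechanism is as follows. The path of one agent displaces each of the others by about $1/N$. It thus changes a sum over the others by an amount of order one, against noise of order $\sqrt N$. The terminal state of the population is therefore a noisy record of each path. The main difficulty is to read this record, since a force that depends on time and space must be recovered from a single instant. We give a vanishing fraction of the agents, called probes, a variety of ordinary terminal costs. Acting in their own interest they follow different Schr\"odinger bridges, and we prove that the terminal responses of these bridges determine the force at all times.

Several ingredients have precedents. That individual influence is of order $N^{-1/2}$ is known for static and repeated games \cite{FLP,AS}. Collective payments, and the principle that detectable deviations can be deterred, come from contract theory \cite{Hol,Rah}. Letting a fictitious player set prices is the device of Arrow and Debreu \cite{AD}. Our Girsanov estimates follow the approach to propagation of chaos in \cite{Lac,Jab}. Expanding in the amplitude of the data is a standard method in nonlinear inverse problems, see \cite{LMZ}.

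Section \ref{sec:formulation} formulates the problem. Section \ref{sec:influence} computes the influence of one agent, and Section \ref{sec:small} treats small costs. Section \ref{sec:probe} establishes the uniqueness property behind the probes. The main construction is in Section \ref{sec:solution}. We turn to the cooperative game in Section \ref{sec:coop}, work out an example in Section \ref{sec:example}, and conclude in Section \ref{sec:conclusion}.

\section{Problem formulation}\label{sec:formulation}
Let $K:\mR^n\times\mR^n\to\mR^n$ be bounded and Lipschitz. Put $\kappa=\sup|K|$ and $K\nu(z)=\int K(z,z')\nu(dz')$. We consider $N$ agents with dynamics
\begin{equation}\label{eq:dyn}
dx_i(t)=K\mu^N_t(x_i(t))dt+u_i(t)dt+dw_i(t),\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)},\qquad 0\le t\le1.
\end{equation}
The $w_i$ are independent Brownian motions, and the initial states are independent with an arbitrary common law $\rho_0$. We write $\|u\|^2=\int_0^1|u|^2dt$, and $\cE$ for the stochastic exponential.

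Each agent observes only its own trajectory and may randomize. We use the weak formulation customary in partially observed control \cite{FP}. A \emph{strategy} is a probability law on pairs $\omega=(x,U)$ of continuous paths under which $x(0)\sim\rho_0$, $U(t)=\int_0^tu\,dr$ with $\|u\|<\infty$ a.s., and
\[
y=x-x(0)-U
\]
is a Brownian motion in the filtration of $(x,U)$. This is the joint law of state and control when the interaction is absent. For a profile $\sigma=(\sigma_1,\dots,\sigma_N)$ of strategies, the law of the interacting system is
\begin{equation}\label{eq:Q}
Q=Z\,(\sigma_1\otimes\cdots\otimes\sigma_N),\qquad Z=\cE\Big(\sum_j\int K\mu^N_t(x_j)\cdot dy_j\Big).
\end{equation}
By Girsanov's theorem \eqref{eq:dyn} holds under $Q$. A feedback rule such as $u_i=\phi(t,x_i)$ is preserved by this change of measure.

Given bounded Borel functions $g_i$, agent $i$ minimizes
\begin{equation}\label{eq:cost}
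J_i(\sigma)=\mE_Q\Big\{\frac12\|u_i\|^2+g_i(x_1(1),\dots,x_N(1))\Big\}.
\end{equation}
The \emph{size} of the terminal costs is $\max_i\sup|g_i|$. A profile is an $\varepsilon$-Nash equilibrium if no agent can lower its cost by more than $\varepsilon$ by changing its strategy. It is a Nash equilibrium if this holds with $\varepsilon=0$. The flow and the mean energy of a profile are
\[
\rho^N_t=\mE_Q\,\mu^N_t,\qquad \cC^N=\frac1{2N}\sum_i\mE_Q\|u_i\|^2 .
\]

A \emph{field} is a bounded continuous map $c:[0,1]\times\mR^n\to\mR^n$ that is Lipschitz in space, uniformly in time. Any weakly continuous flow $(\rho_t)$ defines the field $K\rho:(t,z)\mapsto K\rho_t(z)$. Let $\Gamma^c$ be the law of $dx=c(t,x)dt+dw$, $x(0)\sim\rho_0$. For a bounded Borel function $\gamma$ put
\begin{equation}\label{eq:bridge}
\varphi(t,z)=\mE_{\Gamma^c}\{e^{-\gamma(x(1))}\mid x(t)=z\},\qquad \Pi^{c,\gamma}=\frac{e^{-\gamma(x(1))}}{\varphi(0,x(0))}\,\Gamma^c .
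\end{equation}
Then $\Pi^{c,\gamma}$ is the Schr\"odinger bridge with prior $\Gamma^c$ between its own end-point marginals, and its drift is $c+\nabla\log\varphi$ \cite{Fol,Dai}.

Let $H$ denote relative entropy. A law $P$ on paths, with marginals $(\rho_t)$ starting from $\rho_0$, is \emph{admissible} if its energy $\cC(P)=H(P\mid\Gamma^{K\rho})$ is finite. By \cite{Fol}, this means that $dx=v\,dt+dw$ under $P$ for a nonanticipative functional $v$ with $\mE_P\|v\|^2<\infty$, and then
\begin{equation}\label{eq:energy}
\cC(P)=\frac12\mE_P\int_0^1|v-K\rho_t(x(t))|^2dt .
\end{equation}
We also use the companion inequality: if $x(0)\sim\rho_0$ and $dx=(c(t,x)+u)dt+dw$ in some filtration, then
\begin{equation}\label{eq:entropy}
H(\Law(x)\mid\Gamma^c)\le\tfrac12\mE\|u\|^2 .
\end{equation}

Finally, $K$ is \emph{separating} if $\nu\mapsto K\nu$ is injective on probability measures. An example is $K(z,z')=k(z-z')$ for any nonzero, compactly supported, Lipschitz $k$, because the Fourier transform of $k$ is nonzero on a dense set.

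\begin{problem}\label{pro:main}
Given an admissible $P$ and bounds $s_N$, find terminal costs of size at most $s_N$ and Nash equilibria whose flows converge to $(\rho_t)$, with limiting mean energy at most $\cC(P)$.
\end{problem}

\section{The influence of a single agent}\label{sec:influence}
In this section and the next, constants depend only on $n$, $K$ and the indicated exponents. In particular they do not depend on $N$ or on the strategies. We repeatedly use Burkholder's inequality for martingale differences in the form
\begin{equation}\label{eq:burk}
\Big\|\sum_kd_k\Big\|_{L^p}^2\le C_p\sum_k\|d_k\|_{L^p}^2,\qquad p\ge2 .
\end{equation}

Fix a profile $\sigma$. For a field $c$ let $\sigma_j^c=\cE(\int c(t,x)\cdot dy)\,\sigma_j$. By Pinsker's inequality, the laws of $x(t)$ under $\sigma_j^c$ and $\sigma_j^{c'}$ differ in total variation by at most $C(\int_0^t\sup_z|c-c'|^2dr)^{1/2}$. Picard iteration therefore gives a unique field $b$ with
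\[
b(t,z)=\frac1N\sum_j\mE_{\sigma_j^b}K(z,x(t)).
\]
Put
\[
\pi_j=\sigma_j^b,\qquad d\xi_j=dy_j-b(t,x_j)dt,\qquad e_j(t)=K\mu^N_t(x_j(t))-b(t,x_j(t)).
\]
Then $\xi_j$ is a Brownian motion under $\pi_j$, whereas $d\xi_j=e_jdt+dw_j$ in the interacting system.

Now let agent $i$ switch to a strategy $\sigma_i'$, and let $Q'$ be the resulting law. Keeping $b$ unchanged, put $\pi_i'=(\sigma_i')^b$ and $\pi'=\pi_i'\otimes\bigotimes_{j\ne i}\pi_j$. The choice $\sigma_i'=\sigma_i$ is allowed, so all estimates for $Q'$ also hold for $Q$.

\begin{prop}\label{prop:cavity}
The following hold for every $p\ge1$ and every random variable $\Phi$.

(a) There is $q=q(n,K)$ such that $\|\Phi\|_{L^p(Q')}\le C\|\Phi\|_{L^{pq}(\pi')}$.

(b) We have $\|e_j(t)\|_{L^p(Q')}\le C_pN^{-1/2}$ and $\|K\rho^N-b\|_\infty\le CN^{-1/2}$. If $F_j=F_j(x_j)$ and $|F_j|\le1$, then $\|\sum_j(F_j-\mE_QF_j)\|_{L^p(Q')}\le C_p\sqrt N$.

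(c) There is a law $Q_{-i}$ of the agents $j\neq i$, not depending on $\sigma_i'$, such that
\[
|\mE_{Q'}\Phi-\mE_{\pi_i'\otimes Q_{-i}}\Phi|\le CN^{-1/2}\|\Phi\|_{L^2(Q')} .
\]
\end{prop}
\begin{IEEEproof}
Under $\pi'$ and given $\omega_j$, the vector $Ne_j(t)$ is a sum of $N$ bounded terms, all but at most two of which are independent and centered. Hoeffding's inequality gives $a>0$ with $\mE_{\pi'}\exp(aN|e_j(t)|^2)\le C$. By convexity,
\begin{equation}\label{eq:expmoment}
\mE_{\pi'}\exp\Big(a\sum_j|e_j(t)|^2\Big)\le C .
\end{equation}
Divide $[0,1]$ into $k=\lceil6/a\rceil$ equal intervals. Let $Y_l$ be the integral of $\sum_je_j\cdot d\xi_j$ over the $l$th interval, and $D_l=\cE(Y_l)$. Cauchy--Schwarz, Jensen's inequality in time and \eqref{eq:expmoment} give
\[
\mE_{\pi'}D_l^2\le\big(\mE_{\pi'}e^{6\langle Y_l\rangle}\big)^{1/2}\le C .
\]
Put $\pi^{(l)}=D_{l+1}\cdots D_k\,\pi'$, so that $\pi^{(0)}=Q'$ and $\pi^{(k)}=\pi'$. The law $\pi^{(l)}$ agrees with $\pi'$ up to time $l/k$. Hence
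\[
\mE_{\pi^{(l-1)}}|\Phi|=\mE_{\pi^{(l)}}D_l|\Phi|\le C(\mE_{\pi^{(l)}}\Phi^2)^{1/2}.
\]
Iteration proves (a) with $q=2^k$. Part (b) follows from (a) and \eqref{eq:burk}.

For (c), let $Q_{-i}$ be the law of the other agents when the term $K(x_j,x_i)/N$ is removed from their drifts. Then $\pi_i'\otimes Q_{-i}=D(1)Q'$, where
\[
D=\cE\Big(-\int e_i\cdot dw_i-\frac1N\sum_{j\ne i}\int K(x_j,x_i)\cdot dw_j\Big).
\]
The quadratic variation $A$ of the exponent satisfies $A(1)\le\|e_i\|^2+\kappa^2/N\le5\kappa^2$, so $\mE_{Q'}\sup_tD^4\le C$. By (b),
\[
\mE_{Q'}(D(1)-1)^2=\mE_{Q'}\int_0^1D^2dA\le C\|A(1)\|_{L^2(Q')}\le C/N .
\]
Cauchy--Schwarz now gives (c).
\end{IEEEproof}

We need the effect of the deviation to higher accuracy. Write $\Delta_i\Phi=\mE_Q\Phi-\mE_{Q'}\Phi$, and let
\begin{equation}\label{eq:beta}
\beta_i(t,z)=\sum_{l=1}^N\Delta_iK(z,x_l(t)).
\end{equation}
This is $N$ times the change in the expected mean field. It includes the part transmitted through the other agents.

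\begin{prop}\label{prop:response}
We have $\|\beta_i\|_\infty\le C$. If $F_j=F_j(x_j)$ and $|F_j|\le1$, then
\begin{equation}\label{eq:response}
\Big|\Delta_i\sum_{j\ne i}F_j-\frac1N\sum_{j\ne i}\mE_{\pi_j}\Big\{F_j\int_0^1\beta_i(t,x_j)\cdot d\xi_j\Big\}\Big|\le\frac C{\sqrt N}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Under $\pi_j$, decompose the martingale generated by $F_j$ as $\int\alpha_j\cdot d\xi_j$ plus a martingale orthogonal to $\xi_j$. By the Burkholder--Davis--Gundy inequality, all moments of $\|\alpha_j\|$ are bounded. Since $Q'=\cE(\sum_l\int e_l\cdot d\xi_l)\pi'$, the covariation formula gives
\begin{equation}\label{eq:cov}
\mE_{Q'}F_j=\mE_{\pi_j}F_j+\mE_{Q'}\int_0^1\alpha_j\cdot e_j\,dt,\qquad j\ne i,
\end{equation}
and likewise for $Q$. For $\omega=(x,U)$ and $\omega'=(x',U')$ put
\[
A_j(\omega,\omega')=\int_0^1\alpha_j(t,\omega)\cdot K(x(t),x'(t))dt .
\]
We write a measure in place of an argument to indicate integration, and define
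\[
B_{jl}=A_j(\omega_j,\omega_l)-A_j(\omega_j,\pi_l)-A_j(\pi_j,\omega_l)+A_j(\pi_j,\pi_l).
\]
The definition of $b$ gives
\[
\sum_{j\ne i}\int_0^1\alpha_j\cdot e_j\,dt=\frac1N\sum_{j\ne i}\sum_{l=1}^N\big[A_j(\pi_j,\omega_l)-A_j(\pi_j,\pi_l)\big]+R_1+R_2,
\]
where $R_1=\frac1N\sum_{j\ne i}B_{ji}$ and $R_2=\frac1N\sum_{j,l\ne i}B_{jl}$. Applying $\Delta_i$ to the double sum yields $\frac1N\sum_{j\ne i}\mE_{\pi_j}\int\alpha_j\cdot\beta_i(t,x_j)dt$. This is the second term in \eqref{eq:response}. By \eqref{eq:cov}, it remains to bound $\Delta_iR_1$ and $\Delta_iR_2$.

Under $\pi'$ all moments of the $B_{jl}$ are bounded. Given $\omega_i$, the $B_{ji}$ are independent and centered, so $\|R_1\|_{L^p(\pi')}\le C_pN^{-1/2}$. Proposition \ref{prop:cavity}(a) gives $|\Delta_iR_1|\le CN^{-1/2}$.

In $R_2$, each $B_{jl}$ with $j\neq l$ is centered in either variable. The terms with $l<j$ thus form a martingale in $j$, whose increments are sums of independent centered variables given $\omega_j$. Two applications of \eqref{eq:burk} bound their sum by $C_pN$ in $L^p(\pi')$. The terms with $l>j$ are treated symmetrically, and there are fewer than $N$ diagonal terms. By Proposition \ref{prop:cavity}(a), $R_2$ is bounded in $L^2(Q)$ and in $L^2(Q')$. Since $R_2$ does not involve agent $i$, Proposition \ref{prop:cavity}(c) places both of its expectations within $CN^{-1/2}$ of $\mE_{Q_{-i}}R_2$. This proves \eqref{eq:response}.

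Finally, apply \eqref{eq:response} to the components of $K(z,x_j(t))$. Only the integral over $[0,t]$ contributes. The function $m(t)=\sup_z|\beta_i(t,z)|\le2\kappa N$ therefore satisfies $m(t)\le C+C(\int_0^tm^2dr)^{1/2}$, and Gronwall's lemma gives $m\le C$.
\end{IEEEproof}

\section{Small terminal costs}\label{sec:small}
Suppose that $|g_i|\le s$ and that $\sigma_i$ is $\varepsilon$-optimal against the other strategies. Define $\gamma_i(z)$ by setting $x_i(1)=z$ in $g_i$ and integrating the other variables with respect to $Q_{-i}$. By Proposition \ref{prop:cavity}(c), for every $\sigma_i'$,
\begin{equation}\label{eq:effective}
|\mE_{Q'}g_i-\mE_{Q'}\gamma_i(x_i(1))|\le CsN^{-1/2}.
\end{equation}
Let $c$ be any field with $|c|\le\kappa$, and put $\eta=N^{-1/2}+\|c-b\|_\infty$. The process $e=K\mu^N_t(x_i)-c(t,x_i)$ satisfies $\mE_{Q'}\|e\|^2\le C\eta^2$.

Take $\varphi$ from \eqref{eq:bridge} with $\gamma=\gamma_i$. Put $\lambda=\log\varphi$ and $u^\star=\nabla\lambda(t,x_i(t))$. Then $|\lambda|\le s$, and It\^o's formula gives, for $t<1$,
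\begin{equation}\label{eq:ito}
d\lambda(t,x_i)=\big[u^\star\cdot(u_i+e)-\tfrac12|u^\star|^2\big]dt+u^\star\cdot dw_i .
\end{equation}
As $t\to1$ we have $\lambda(t,x_i(t))\to-\gamma_i(x_i(1))$ a.s. Indeed this holds under $\Gamma^c$ by martingale convergence, and $\Law(x_i)\ll\Gamma^c$.

Localizing \eqref{eq:ito} gives $\mE_{Q'}\|u^\star\|^2\le8s+4\mE_{Q'}\|u_i+e\|^2$. The feedback $u_i=u^\star$ is itself a strategy, obtained by removing the drift $c$ from $\Pi^{c,\gamma_i}$ by Girsanov's theorem. For this strategy \eqref{eq:ito} gives $\mE_{Q'}\|u^\star\|^2\le8s+4\mE_{Q'}\|e\|^2$. For $\sigma_i$, comparison with the zero control gives $\mE_Q\|u_i\|^2\le4s+2\varepsilon$. Thus $\mE\|u^\star\|^2\le C(1+s+\varepsilon)$ for both strategies.

For either of them, \eqref{eq:effective} and \eqref{eq:ito} yield
\[
J_i=-\int\lambda(0,\cdot)\,d\rho_0+\frac12\mE\|u_i-u^\star\|^2-\mE\int_0^1u^\star\cdot e\,dt+O(sN^{-1/2}).
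\]
The third term is at most $C\eta\sqrt{1+s+\varepsilon}\le C(\varepsilon+(1+s)\eta)$ in absolute value. Comparing the two strategies therefore bounds $\mE_Q\|u_i-u^\star\|^2$. Moreover, \eqref{eq:entropy} and \eqref{eq:ito} give $H(\Law_Q(x_i)\mid\Pi^{c,\gamma_i})\le\frac12\mE_Q\|u_i+e-u^\star\|^2$. Altogether,
\begin{equation}\label{eq:nearbridge}
\mE_Q\|u_i-u^\star\|^2+H(\Law_Q(x_i)\mid\Pi^{c,\gamma_i})\le C\big(\varepsilon+(1+s)\eta\big).
\end{equation}
The choice $c=K\rho^N$ has $\eta\le CN^{-1/2}$, which proves our first result.

\begin{thm}\label{thm:small}
Let $K$ be bounded and Lipschitz. In any $\varepsilon$-Nash equilibrium for Borel terminal costs of size at most $s$, there is for each agent $i$ a function $\gamma_i$ with $|\gamma_i|\le s$ and
\[
H\big(\Law_Q(x_i)\mid\Pi^{K\rho^N,\gamma_i}\big)\le C\Big(\varepsilon+\frac{1+s}{\sqrt N}\Big),
\]
where $C$ depends only on $n$ and $K$.
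\end{thm}

\begin{remark}
If all agents use the same strategy, $\Law_Q(x_i)$ has marginals $\rho^N_t$. For $s=o(\sqrt N)$ and $\varepsilon\to0$, the bridge then nearly reproduces the flow that defines its prior. This is the consistency condition solved in \cite{CGP,BDH}.
\end{remark}

\section{Probing the mean field}\label{sec:probe}
Fix, once and for all, a sequence $(h_m,f_m)_{m\ge1}$ that is dense for the $C^1$ norm in
\[
\{(h,f)\in C_c^\infty(\mR^n)\times C_c^\infty(\mR^n):\ |h|\le\tfrac12,\ |f|\le1\}.
\]
The $m$th probe cost is $\gamma^m=-\log(1+h_m)$. We show that the responses of $f_m(x(1))$ under the bridges $\Pi^{c,\gamma^m}$ determine any bounded continuous perturbation of the drift.

Throughout this section $c$ is a field that is also H\"older continuous in time, uniformly in space. Let $T_{t,t'}$ be the transition operators of $dx=c\,dt+dw$. Let $\cH$ be the space of functions $h(t,\cdot)=T_{t,1}\psi$ with $\psi\in C_c^\infty$. Such an $h$ is continuous, vanishes at spatial infinity uniformly in $t$, and satisfies $\|\nabla h\|_\infty\le C\|\nabla\psi\|_\infty$. For $t<1$ it is a classical solution of
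\begin{equation}\label{eq:backward}
\partial_th+c\cdot\nabla h+\tfrac12\Delta h=0 .
\end{equation}
We use three classical facts.
\begin{enumerate}
\item The transition densities have two-sided Gaussian bounds, with constants depending only on $n$ and $\|c\|_\infty$ \cite{Aro}.
\item By these bounds and the Schauder estimates \cite{Kry}, $T_{t,t'}$ maps $L^2$ and $L^\infty$ boundedly into $C_b^2$ for $t<t'$. Also $T_{t,t'}\psi\to\psi$ in $C^2_b$ as $t'\downarrow t$, for $\psi\in C_c^\infty$.
\item (Backward uniqueness \cite{LM,Ghi}.) If $q\in H^1(t,1;L^2)\cap L^2(t,1;H^2)$ satisfies $\|\partial_rq-\frac12\Delta q\|_{L^2}\le C\|q\|_{H^1}$ for a.e.\ $r$, and $q(1)=0$, then $q=0$.
\end{enumerate}

\begin{prop}\label{prop:jets}
For finitely many distinct points $(t_k,z_k)\in[0,1]\times\mR^n$, the functionals $h\mapsto\partial_z^\alpha h(t_k,z_k)$, $|\alpha|\le2$, are linearly independent on $\cH$.
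\end{prop}
\begin{IEEEproof}
First, $T_{t,1}C_c^\infty$ is dense in $L^2$. Indeed, let $q(t)\in L^2$ be orthogonal to it, and solve $\partial_rq=\frac12\Delta q-\nabla\cdot(cq)$ for $r>t$. Then $q(1)=0$. Since $c$ is Lipschitz in space, fact 3 applies on $[t',1]$ for every $t'>t$. Hence $q(t)=0$ by continuity in $L^2$.

Suppose there is a nontrivial linear relation, and let $t$ be the latest time that occurs in it. We claim that the relation holds with $T_{t_k,t}\psi$ in place of $h(t_k,\cdot)$, for all $\psi\in C_c^\infty$. If $t=1$ this is the hypothesis. Otherwise let $t<t'<1$. By density and fact 2, the relation holds for $T_{t_k,t'}\psi$ with any $\psi\in L^2$. Letting $t'\downarrow t$ proves the claim.

The terms with $t_k<t$ are continuous in $\psi$ for the $L^2$ norm. The terms with $t_k=t$ form a nonzero distribution with finite support, which is not. This is a contradiction.
\end{IEEEproof}

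\begin{prop}\label{prop:probe}
Let $\beta:[0,1]\times\mR^n\to\mR^n$ be bounded and continuous, and let $w^m$ be the Brownian motion that drives $x$ under $\Pi^{c,\gamma^m}$. If
\begin{equation}\label{eq:silent}
\mE_{\Pi^{c,\gamma^m}}\Big\{f_m(x(1))\int_0^1\beta(t,x)\cdot dw^m\Big\}=0\qquad\text{for all }m,
\end{equation}
then $\beta=0$.
\end{prop}
\begin{IEEEproof}
Expectations below are under $\Gamma^c$. Put $Y=\int_0^1\beta\cdot(dx-c\,dt)$. For $\gamma=-\log(1+h(1,\cdot))$ with $h\in\cH$ we have $\varphi=1+h$. The expression in \eqref{eq:silent} therefore has the form
\[
\mE\Big\{f(x(1))\,\frac{1+h(1,x(1))}{1+h(0,x(0))}\Big(Y-\int_0^1\frac{\beta\cdot\nabla h}{1+h}(t,x(t))\,dt\Big)\Big\}.
\]
This is continuous in $(h(1,\cdot),f)$ for the $C^1$ norm. So it vanishes for all $h\in\cH$ with $|h|\le\frac12$ and all $f\in C_c^\infty$, and hence for all bounded Borel $f$. In particular, the factor $1+h(1,x(1))$ may be absorbed into $f$.

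\emph{Expansion in the amplitude.} Replace $h$ by $\epsilon h$, with $h\in\cH$ arbitrary and $\epsilon$ small. The coefficient of $(-\epsilon)^l$, $l\ge0$, gives
\begin{equation}\label{eq:powers}
\mE\Big\{f(x(1))\Big(h(0,x(0))^l\,Y+\int_0^1\beta\cdot\nabla h\sum_{j=0}^{l-1}h(t,x(t))^jh(0,x(0))^{l-1-j}dt\Big)\Big\}=0 .
\end{equation}
Let $\bar\mR^n$ be the one-point compactification of $\mR^n$. On the compact space $E=\bar\mR^n\times[0,1]\times\bar\mR^n\times[0,1]$ define the continuous function
\[
\hat h(a,t,z,\tau)=\tau h(t,z)+(1-\tau)h(0,a).
\]
The sum in \eqref{eq:powers} equals $\int_0^1l\,\hat h^{l-1}(x(0),t,x(t),\tau)d\tau$. Thus, for $\zeta=\hat h^l$,
\begin{equation}\label{eq:test}
\mE\Big\{f(x(1))\Big(\zeta|_{a=x(0),\,\tau=0}\,Y+\int_0^1\!\!\int_0^1\frac1\tau\,\beta(t,x(t))\cdot\nabla_z\zeta(x(0),t,x(t),\tau)\,d\tau dt\Big)\Big\}=0 .
\end{equation}
The map $h\mapsto\hat h$ is linear, and powers of linear forms span the polynomials. Hence \eqref{eq:test} holds for $\zeta=F\circ\Psi$, where $\Psi=(\hat h^{(1)},\dots,\hat h^{(k)})$ and $F$ is a polynomial. Since $\tau^{-1}\nabla_z\zeta=\sum_l\partial_lF(\Psi)\nabla h^{(l)}$, it extends by approximation to all $F\in C^1(\mR^k)$.

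\emph{Localization.} Fix $p^*=(a^*,t^*,z^*,\frac12)$, where $a^*$ is in the support of $\rho_0$, $0<t^*<1$ and $z^*\in\mR^n$. If $\hat h(a,t,z,\tau)=\hat h(p^*)$ for all $h$, Proposition \ref{prop:jets} gives
\[
\tau\delta_{(t,z)}+(1-\tau)\delta_{(0,a)}=\tfrac12\delta_{(t^*,z^*)}+\tfrac12\delta_{(0,a^*)}\quad\text{on }[0,1]\times\mR^n .
\]
This forces $(a,t,z,\tau)=p^*$. Next, by \eqref{eq:backward}, the derivative of $\hat h$ at $p^*$ in the direction $(\dot a,\dot t,\dot z,\dot\tau)$ is
\[
\big[-\tfrac14\dot t\,\Delta h+\tfrac12(\dot z-\dot t\,c)\cdot\nabla h+\dot\tau h\big](t^*,z^*)+\big[\tfrac12\dot a\cdot\nabla h-\dot\tau h\big](0,a^*).
\]
By Proposition \ref{prop:jets}, it vanishes for all $h$ only if the direction is zero.

We can therefore choose $2n+2$ functions $\hat h$ that form a $C^1$ chart $\Psi'$ on an open neighborhood $O$ of $p^*$. By compactness, we can append finitely many more to obtain $\Psi$ with $\Psi(p^*)\notin\Psi(E\setminus O)$. Let $\chi$ be smooth, equal to $1$ near $\Psi(p^*)$ and to $0$ on $\Psi(E\setminus O)$. Every $C^1$ function $\zeta$ supported close enough to $p^*$ then equals $F\circ\Psi$, with $F=\chi\cdot(\zeta\circ\Psi'^{-1})$ extended by zero. So \eqref{eq:test} holds for such $\zeta$, and its first term vanishes.

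\emph{Conclusion.} Let $h\in\cH$. Apply \eqref{eq:test} with $f=1$ and the test function $h(t,z)\zeta$. Apply it again with $f=h(1,\cdot)$ and the test function $\zeta$; here the Markov property replaces $f(x(1))$ by $h(t,x(t))$. Subtracting,
\[
\mE\int_0^1\!\!\int_0^1\frac1\tau\,\zeta(x(0),t,x(t),\tau)\,(\beta\cdot\nabla h)(t,x(t))\,d\tau dt=0 .
\]
For $t>0$ the law of $(x(0),x(t))$ is equivalent to $\rho_0\otimes dz$. Taking $\zeta\ge0$ concentrated near $p^*$, we obtain $(\beta\cdot\nabla h)(t^*,z^*)=0$. As $h$ is arbitrary, Proposition \ref{prop:jets} gives $\beta(t^*,z^*)=0$.
\end{IEEEproof}

\section{Construction and solution}\label{sec:solution}
We now solve Problem \ref{pro:main} when $s_N/\sqrt N\to\infty$. Fix an admissible $P$ with drift $v$ and marginals $\rho_t$. Constants may now also depend on $P$. Put
\[
M=\big\lfloor\min(s_N/\sqrt N,\ \log N)^{1/6}\big\rfloor ,
\]
so that $M\to\infty$. We only consider large $N$. For the remaining $N$, take zero costs and zero controls.

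\subsection{The terminal costs}
Choose disjoint groups $I_1,\dots,I_M$ of $\lfloor N/M^2\rfloor$ agents each. These are the probes. The set $I_0$ of the other agents has at least $N(1-1/M)$ elements. A probe $j\in I_m$ pays
\begin{subequations}\label{eq:design}
\begin{equation}
g_j=\gamma^m(x_j(1)).
\end{equation}
Let $S_m=\sum_{j\in I_m}f_m(x_j(1))$, and let $[r]$ be the number $r$ truncated to the interval $[-M^3\sqrt N,M^3\sqrt N]$. An agent $i\in I_0$ pays
\begin{equation}
g_i=\theta\cdot G_i,\qquad G_i=\big([S_1-\bar S_1],\dots,[S_M-\bar S_M],\ f_1(x_i(1)),\dots,f_M(x_i(1))\big).
\end{equation}
\end{subequations}
Here $\bar S\in\mR^M$ and $\theta\in\Theta=\{\theta\in\mR^{2M}:|\theta|_1\le M^3\}$ are constants announced before play. These costs are Lipschitz and of size at most $M^6\sqrt N\le s_N$.

We select $\theta$ with the help of one particular deviation, in which an agent cancels the expected mean field and imitates $P$. Let $v^M$ be the drift $v$, switched off once $\int_0^t|v|^2dr$ reaches $M$. For a profile $\sigma$, let $\hat\sigma$ be the strategy given by the feedback
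\[
\hat u=v^M-K\rho^N_t(x(t)),\qquad\|\hat u\|\le\sqrt M+\kappa .
\]
It is the law of $(x,\int\hat u\,dt)$ under $\cE(\int\hat u\cdot dx)\Gamma^0$. From now on $Q'$, $\Delta_i$ and $\beta_i$ refer to $\sigma_i'=\hat\sigma$. Define
\[
\bar S_m(\sigma)=\mE_QS_m,\qquad V(\sigma)=\frac1{|I_0|}\sum_{i\in I_0}\Delta_iG_i ,
\]
where $G_i$ is formed with $\bar S=\bar S(\sigma)$.

\begin{prop}\label{prop:exist}
There are a profile $\sigma$ and $\theta\in\Theta$ such that $\sigma$ is a Nash equilibrium for the costs \eqref{eq:design} with the constants $\theta$ and $\bar S=\bar S(\sigma)$, and
\begin{equation}\label{eq:price}
\theta\cdot V(\sigma)=M^3|V(\sigma)|_\infty .
\end{equation}
\end{prop}
\begin{IEEEproof}
Here $N$ is fixed. Let $\Sigma_L$ be the set of strategies with $\mE\|u\|\le L$, with the topology of weak convergence. It is tight, since $\|u\|$ bounds the $\frac12$-H\"older norm of $U$. The Brownian property of $y$ is a closed linear constraint, and $\|u\|$ is lower semicontinuous. So $\Sigma_L$ is convex and compact.

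The integrands in \eqref{eq:Q} are continuous, so $Z$ can be taken to be one Borel function of the paths for all profiles \cite{Kar}. Thus $J_i$ is affine in $\sigma_i$. The moments of $Z$ and $Z^{-1}$ are bounded uniformly in $\sigma$. On $\Sigma_L^N$ the integrands are equicontinuous in time in mean square. Replacing the integrals by Riemann sums therefore approximates $Z$ in $L^1$, uniformly in $\sigma$, by continuous functions with bounded moments. It follows that $\sigma\mapsto Q$ is continuous on $\Sigma_L^N$ for every $L$. Hence $\bar S(\sigma)$, $\hat\sigma$ and $V(\sigma)$ are continuous, and $J_i$ is lower semicontinuous in $(\sigma,\theta,\bar S)$.

Call a strategy bounded if $\|u\|$ is a.s.\ bounded. For a fixed bounded $\sigma_i$, the cost $J_i$ is continuous in the remaining variables. To see this, approximate $\|u\|^2$ in $L^2(\sigma_i)$ by bounded continuous functions.

Bounded strategies suffice to test optimality. Given $\sigma_i$, keep $x(0)$ and $y$, and switch the control off once $\int_0^t|u|^2dr$ reaches $k$. The old and new laws of the system agree on $\{\|u_i\|^2<k\}$. The energy does not increase, so the cost increases by at most $2s_NQ(\|u_i\|^2\ge k)$, which tends to zero.

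The zero control costs at most $s_N$. Any strategy that does as well satisfies
\[
\mE_{\sigma_i}\|u\|\le(\mE_{\otimes\sigma_j}Z^{-1})^{1/2}(\mE_Q\|u_i\|^2)^{1/2}\le L,
\]
with $L$ independent of the other strategies, $\theta$ and $\bar S$. Fix this $L$. The best responses of agent $i$, among all strategies, form a nonempty convex compact subset of $\Sigma_L$. By the preceding three paragraphs this correspondence has a closed graph.

To $(\sigma,\theta)\in\Sigma_L^N\times\Theta$ assign all pairs $(\tilde\sigma,\tilde\theta)$ with the following two properties. Each $\tilde\sigma_i$ is a best response to $(\sigma_j)_{j\ne i}$ for the constants $(\theta,\bar S(\sigma))$, and $\tilde\theta$ maximizes $\tilde\theta\cdot V(\sigma)$ over $\Theta$. This correspondence acts on a compact convex subset of a locally convex space, and has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Gli} it has a fixed point.
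\end{IEEEproof}

\subsection{The limit of the equilibria}
For each $N$ take the equilibrium of Proposition \ref{prop:exist}. We identify its limit in four steps.

\emph{Step 1: the equilibrium inequality.} Let $P^M=\cE(\int v^M\cdot dx)\Gamma^0$. It agrees with $P$ until the drift is switched off, and this happens with probability $P(\|v\|^2\ge M)=o(1/M)$. Under $\hat\sigma^b$ the state has drift $v^M+b-K\rho^N$. By Proposition \ref{prop:cavity}(b),(c) and Pinsker's inequality, $\Law_{Q'}(x_i)$ is within $CN^{-1/2}$ of $P^M$ in total variation. It is therefore within $o(1/M)$ of $P$. Since $\|\hat u\|^2\le CM$, we obtain, uniformly in $i\in I_0$,
\[
\frac12\mE_{Q'}\|u_i\|^2=\hat\cC^N+o(1),\qquad \hat\cC^N:=\frac12\mE_P\int_0^1|v-K\rho^N_t(x(t))|^2dt\le C .
\]
No agent gains by switching to $\hat\sigma$. Averaging this inequality over $I_0$ and using \eqref{eq:price},
\[
\frac1{2|I_0|}\sum_{i\in I_0}\mE_Q\|u_i\|^2+M^3|V|_\infty\le\hat\cC^N+o(1).
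\]
A probe spends energy at most $2\log2$, by comparison with the zero control. The probes make up a fraction at most $1/M$ of the agents. Hence
\begin{equation}\label{eq:key}
\cC^N\le\hat\cC^N+o(1),\qquad |V|_\infty\le CM^{-3}.
\end{equation}

\emph{Step 2: compactness.} By \eqref{eq:dyn} and \eqref{eq:key},
\begin{equation}\label{eq:holder}
\frac1N\sum_j\mE_Q|x_j(t)-x_j(t')|^2\le C|t-t'| .
\end{equation}
Every subsequence thus has a further subsequence along which $\rho^N_t\to\tilde\rho_t$ in the bounded-Lipschitz metric, uniformly in $t$. We work along such a subsequence. The field $c=K\tilde\rho$ is $\frac12$-H\"older in time, and both $K\rho^N$ and $b$ converge to $c$ uniformly.

Let $\beta^N=|I_0|^{-1}\sum_{i\in I_0}\beta_i$, which is bounded by Proposition \ref{prop:response}. In \eqref{eq:beta}, evaluate the term $l=i$ by Step 1 and the other terms by \eqref{eq:response}. Uniformly in $(t,z)$,
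\begin{equation}\label{eq:volterra}
\beta^N(t,z)=K(\rho^N_t-\rho_t)(z)+\frac1N\sum_j\mE_{\pi_j}\Big\{K(z,x_j(t))\int_0^1\beta^N(r,x_j)\cdot d\xi_j\Big\}+o(1).
\end{equation}
The first two terms on the right are uniformly Lipschitz in $z$. By Proposition \ref{prop:cavity}(c), $\pi_j$ is within $CN^{-1/2}$ of $\Law_Q(\omega_j)$ in total variation. Hence, by \eqref{eq:holder} and Cauchy--Schwarz, the time increments of these terms are at most $C(|t-t'|+N^{-1/2})^{1/2}$. By the Arzel\`a--Ascoli argument we may assume that $\beta^N\to\beta$ locally uniformly, with $\beta$ bounded and continuous.

\emph{Step 3: the probes force $\beta=0$.} Fix $m$. We have $|r-[r]|\le r^2/(M^3\sqrt N)$. By Proposition \ref{prop:cavity}(b), the error made in truncating $S_m-\bar S_m$ has norm at most $C\sqrt N/M^3$ in $L^2(Q)$ and in $L^2(Q')$. This error does not involve agent $i\in I_0$. By Proposition \ref{prop:cavity}(c), applying $\Delta_i$ to it gives $O(M^{-3})$. Together with \eqref{eq:key}, this shows that the average of $\Delta_iS_m$ over $I_0$ is $O(M^{-3})$. Proposition \ref{prop:response} now yields
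\begin{equation}\label{eq:probes}
\frac1{|I_m|}\sum_{j\in I_m}\mE_{\pi_j}Y_j=O\big(M^2(M^{-3}+N^{-1/2})\big)\to0,\qquad Y_j=f_m(x_j(1))\int_0^1\beta^N(t,x_j)\cdot d\xi_j .
\end{equation}

Let $\Pi=\Pi^{c,\gamma^m}$, and let $\varphi$ be the associated function in \eqref{eq:bridge}. For $j\in I_m$ the cost is a function of $x_j(1)$ alone. So \eqref{eq:nearbridge} applies with $\gamma_j=\gamma^m$, $s=\log2$, $\varepsilon=0$ and $\eta\to0$. Uniformly in $j\in I_m$, it gives $\mE_Q\|u_j-\nabla\log\varphi\|^2\to0$, and $\Law_Q(x_j)\to\Pi$ in total variation. Put
\[
Y_j'=f_m(x_j(1))\int_0^1\beta^N(t,x_j)\cdot\big(dx_j-(c+\nabla\log\varphi)(t,x_j)dt\big).
\]
We pass from $\mE_{\pi_j}Y_j$ to $\mE_\Pi Y_j'$ by three comparisons, each uniform in $j$.
\begin{itemize}
\item $Y_j$ is bounded in $L^2(Q)$, so Proposition \ref{prop:cavity}(c) gives $\mE_{\pi_j}Y_j=\mE_QY_j+o(1)$.
\item Since $d\xi_j=dx_j-(b+u_j)dt$, we have $Y_j-Y_j'\to0$ in $L^2(Q)$.
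\item $Y_j'$ is a function of $x_j$ that is bounded in $L^2$ under both $Q$ and $\Pi$. Convergence in total variation gives $\mE_QY_j'=\mE_\Pi Y_j'+o(1)$.
\end{itemize}
By the It\^o isometry and dominated convergence, $\mE_\Pi Y_j'$ tends to the left side of \eqref{eq:silent}. Thus \eqref{eq:probes} implies \eqref{eq:silent} for every $m$, and Proposition \ref{prop:probe} gives $\beta=0$.

\emph{Step 4: identification.} The second term on the right of \eqref{eq:volterra} is bounded by
\[
\kappa\Big(\int_0^1\!\!\int|\beta^N|^2d\rho^N_r\,dr+CN^{-1/2}\Big)^{1/2}.
\]
This tends to zero, because the $\rho^N_r$ are tight and $\beta^N\to0$ boundedly and locally uniformly. Hence \eqref{eq:volterra} gives $K\tilde\rho=K\rho$. By \eqref{eq:energy}, it follows that $\hat\cC^N\to\cC(P)$. Finally, component $M+m$ of $V$ equals $\int f_m\,d(\rho^N_1-\rho_1)+o(1)$ and tends to zero. Therefore $\tilde\rho_1=\rho_1$.

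The initial subsequence was arbitrary. In view of \eqref{eq:key}, we have proved our main result.

\begin{thm}\label{thm:main}
Let $K$ be bounded and Lipschitz, let $P$ be admissible with marginals $(\rho_t)$, and let $s_N/\sqrt N\to\infty$. There are Lipschitz terminal costs of size at most $s_N$, the same for all but $o(N)$ agents, and exact Nash equilibria in randomized decentralized strategies, such that
\[
\|K\rho^N-K\rho\|_\infty\to0,\qquad\rho^N_1\to\rho_1\ \text{weakly},\qquad\limsup_{N\to\infty}\cC^N\le\cC(P).
\]
If $K$ is separating, then $\rho^N_t\to\rho_t$ in the bounded-Lipschitz metric, uniformly in $t\in[0,1]$.
\end{thm}

\begin{remark}
By Proposition \ref{prop:cavity}(b), whenever $\rho^N_t$ converges, the empirical distribution $\mu^N_t$ converges weakly in probability to the same limit.
\end{remark}

\subsection{Sharpness}
Suppose instead that $s_N\le A\sqrt N$ along a subsequence. We exhibit a flow that cannot be obtained. Choose $R$ such that $\rho_0(|z|<R)\ge0.9$, and such that a Brownian motion satisfies $|w(\frac12)|<R-1$ with probability at least $0.9$. Let $0<r<1$. Let $P$ be the law of a Brownian motion started from $\rho_0$ which, for each initial point with $|x(0)|<R$, is conditioned on $|x(\frac12)|<r$. Its density with respect to $\Gamma^0$ is bounded, so $P$ is admissible.

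Consider the event
\[
B=\{|x(0)|<R,\ |x(\tfrac12)|<r,\ |x(1)|<R\}.
\]
Under $P$ the three conditions have probabilities at least $0.9$, $0.9$ and $0.81$. Suppose that equilibrium flows converge to the marginals of $P$. The portmanteau theorem and a union bound give $\liminf\frac1N\sum_iQ(x_i\in B)\ge0.61$. So for large $N$ some agent has $Q(x_i\in B)\ge\frac12$.

On the other hand, $\Pi^{c,\gamma}$ and $\Gamma^c$ have the same conditional law given the end points. The Gaussian bounds give $\Pi^{c,\gamma}(B)\le C_Rr^n$ for all $\gamma$ and all fields with $|c|\le\kappa$. For small $r$, the entropy inequality and Theorem \ref{thm:small} then imply
\[
\frac12\log\frac1{C_Rr^n}-\log2\le C(1+A).
\]
This is false when $r$ is small enough. Combined with Theorem \ref{thm:main}, this gives the exact threshold.

\begin{thm}\label{thm:sharp}
Let $K$ be bounded, Lipschitz and separating, and let $s_N\ge0$. The following are equivalent.

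i) $s_N/\sqrt N\to\infty$.

ii) For every admissible $P$, with marginals $(\rho_t)$, there are terminal costs of size at most $s_N$ and Nash equilibria such that $\rho^N_t\to\rho_t$ weakly for every $t\in[0,1]$.
\end{thm}

\section{Cooperative game}\label{sec:coop}
We now prescribe only the terminal distribution $\rho_1$, and we do not assume that $K$ is separating. The minimal energy in the cooperative problem \cite{CGP,BCGL} is
\[
\cC^\star(\rho_1)=\inf\{\cC(P):\ P\text{ admissible with terminal marginal }\rho_1\}.
\]
We first check that no sequence of profiles does better. Suppose that $\rho_1^N\to\rho_1$, and pass to a subsequence along which $\cC^N$ has a finite limit. Let $P^N=\frac1N\sum_i\Law_Q(x_i)$. Convexity of the entropy, \eqref{eq:entropy} and Proposition \ref{prop:cavity}(b) give
\[
H(P^N\mid\Gamma^{K\rho^N})\le\cC^N+o(1).
\]
The energy bound makes $(P^N)$ tight. Let $P$ be a limit point, with marginals $(\rho_t)$. Along the corresponding subsequence $K\rho^N\to K\rho$ pointwise and boundedly, so $\Gamma^{K\rho^N}\to\Gamma^{K\rho}$ in total variation. By lower semicontinuity of the entropy,
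\begin{equation}\label{eq:lsc}
\cC^\star(\rho_1)\le\cC(P)\le\lim\cC^N .
\end{equation}
Conversely, apply Theorem \ref{thm:main} to each member of a minimizing sequence for $\cC^\star(\rho_1)$, and take a diagonal sequence. We arrive at the following result.

\begin{thm}\label{thm:coop}
Let $K$ be bounded and Lipschitz, let $\cC^\star(\rho_1)<\infty$, and let $s_N/\sqrt N\to\infty$. There are terminal costs of size at most $s_N$, and exact Nash equilibria in randomized decentralized strategies, such that $\rho^N_1\to\rho_1$ weakly and $\cC^N\to\cC^\star(\rho_1)$. Every sequence of profiles with $\rho^N_1\to\rho_1$ satisfies $\liminf\cC^N\ge\cC^\star(\rho_1)$.
\end{thm}

\section{Example}\label{sec:example}
We show that the cooperative optimum can be out of reach for costs of size $o(\sqrt N)$, by an arbitrarily large factor. Take $n=1$, $\kappa>0$ and
\[
K(z,z')=\kappa\tanh z',\qquad\rho_0=\delta_0,\qquad\rho_1=\cN[a,1].
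\]
In the mean-field limit, a deterministic control $u(t)$ produces $x(t)=m(t)+w(t)$, where
\begin{equation}\label{eq:mean}
\dot m=\kappa k_t(m)+u,\qquad m(0)=0,\qquad k_t(m)=\mE\tanh(m+w(t)).
\end{equation}
To first order in $u$, we have $m(1)=\int_0^1\ell u\,dt$ with $\ell(t)=\exp(\kappa\int_t^1k_r'(0)dr)$.

\subsection{Small costs}
Consider $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$, costs of size $o(\sqrt N)$, and $\rho_1^N\to\rho_1$. Let $P$ be a limit point as in Section \ref{sec:coop}. The mean field depends on time only, and we denote the primitive of its limit by $\Lambda(t)$. By Theorem \ref{thm:small}, under $P$ the process
\[
x(t)-\Lambda(t)-t\,(x(1)-\Lambda(1))
\]
is a Brownian bridge independent of $x(1)\sim\cN[a,1]$. Thus $P$ is produced by the constant control $\alpha=a-\Lambda(1)$.

In \eqref{eq:mean}, $m(1)$ is strictly increasing in a constant control. So $\alpha$ is determined by $a$, and \eqref{eq:lsc} gives
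\[
\liminf_{N\to\infty}\cC^N\ge\frac{\alpha^2}2=\frac{a^2}{2(\int_0^1\ell\,dt)^2}\,(1+o(1))\qquad\text{as }a\to0 .
\]

\subsection{Large costs}
A control proportional to $\ell$ in \eqref{eq:mean} shows that
\[
\cC^\star(\rho_1)\le\frac{a^2}{2\int_0^1\ell^2dt}\,(1+o(1))\qquad\text{as }a\to0 .
\]
By Theorem \ref{thm:coop}, Nash equilibria attain $\cC^\star(\rho_1)$ once $s_N/\sqrt N\to\infty$. Let $k_*=\min_tk_t'(0)>0$. Then $e^{-\kappa t}\le\ell(t)/\ell(0)\le e^{-\kappa k_*t}$, and the ratio of the two leading terms is
\[
\frac{\int_0^1\ell^2dt}{(\int_0^1\ell\,dt)^2}\ge\frac{\kappa k_*^2}2\,(1-e^{-2\kappa}).
\]
This ratio exceeds one for every $\kappa>0$, since $\ell$ is not constant, and it is unbounded as $\kappa\to\infty$. The integrals $\int\ell\,dt$ and $\int\ell^2dt$ are the noncooperative and cooperative Gramians of \cite{CGP} for the linearized dynamics.

\section{Conclusion}\label{sec:conclusion}
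For decentralized Brownian agents with a bounded Lipschitz interaction, the power of terminal costs changes at size $\sqrt N$. Below this size, every equilibrium consists asymptotically of Schr\"odinger bridges. Above it, suitable equilibria attain the cooperative optimum and, for separating kernels, follow any flow of finite energy.

Our construction uses randomized strategies, gives different costs to a vanishing fraction of the agents, and provides no rate of convergence. We do not know whether a single cost for all agents suffices, or whether the desired equilibrium can be made unique. Unbounded kernels and degenerate noise, which occur in the linear model of \cite{CGP}, are not covered.

\begin{thebibliography}{99}
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, 2006.
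\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{Por} A. Porretta, ``On the planning problem for the mean field games system,'' \emph{Dyn. Games Appl.}, vol. 4, 2014.
\bibitem{CGP} Y. Chen, T. T. Georgiou and M. Pavon, ``Steering the distribution of agents in mean-field and cooperative games,'' arXiv:1712.03578, 2017.
\bibitem{BDH} E. Bayraktar, Z. Ding and H. Horikawa, ``Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds,'' arXiv:2610.28924, 2026.
\bibitem{BCGL} J. Backhoff, G. Conforti, I. Gentil and C. L\'eonard, ``The mean field Schr\"odinger problem: ergodic behavior, entropy estimates and functional inequalities,'' \emph{Probab. Theory Related Fields}, vol. 178, 2020.
\bibitem{CDDL} R. Carmona, G. Dayan{\i}kl{\i}, F. Delarue and M. Lauri\`ere, ``From Nash equilibrium to social optimum and vice versa: a mean field perspective,'' arXiv:2312.10526, 2023.
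\bibitem{EMP} R. Elie, T. Mastrolia and D. Possama\"{\i}, ``A tale of a principal and many, many agents,'' \emph{Math. Oper. Res.}, vol. 44, 2019.
\bibitem{RTTY} Z. Ren, X. Tan, N. Touzi and J. Yang, ``Entropic optimal planning for path-dependent mean field games,'' \emph{SIAM J. Control Optim.}, vol. 61, 2023.
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer, ``When are nonanonymous players negligible?'' \emph{J. Econom. Theory}, vol. 79, 1998.
\bibitem{AS} N. I. Al-Najjar and R. Smorodinsky, ``Pivotal players and the characterization of influence,'' \emph{J. Econom. Theory}, vol. 92, 2000.
\bibitem{Hol} B. Holmstr\"om, ``Moral hazard in teams,'' \emph{Bell J. Econ.}, vol. 13, 1982.
\bibitem{Rah} D. Rahman, ``But who will monitor the monitor?'' \emph{Amer. Econ. Rev.}, vol. 102, 2012.
\bibitem{AD} K. J. Arrow and G. Debreu, ``Existence of an equilibrium for a competitive economy,'' \emph{Econometrica}, vol. 22, 1954.
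\bibitem{Lac} D. Lacker, ``On a strong form of propagation of chaos for McKean--Vlasov equations,'' \emph{Electron. Commun. Probab.}, vol. 23, 2018.
\bibitem{Jab} J.-F. Jabir, ``Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation,'' arXiv preprint, 2019.
\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, ``Inverse problems for mean field games,'' arXiv:2205.11350, 2022.
\bibitem{FP} W. H. Fleming and E. Pardoux, ``Optimal control for partially observed diffusions,'' \emph{SIAM J. Control Optim.}, vol. 20, 1982.
\bibitem{Fol} H. F\"ollmer, ``Random fields and diffusion processes,'' in \emph{Lecture Notes in Math.}, vol. 1362, Springer, 1988.
\bibitem{Dai} P. Dai Pra, ``A stochastic control approach to reciprocal diffusion processes,'' \emph{Appl. Math. Optim.}, vol. 23, 1991.
\bibitem{Aro} D. G. Aronson, ``Non-negative solutions of linear parabolic equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 22, 1968.
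\bibitem{Kry} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. Amer. Math. Soc., 1996.
\bibitem{LM} J.-L. Lions and B. Malgrange, ``Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques,'' \emph{Math. Scand.}, vol. 8, 1960.
\bibitem{Ghi} J.-M. Ghidaglia, ``Some backward uniqueness results,'' \emph{Nonlinear Anal.}, vol. 10, 1986.
\bibitem{Kar} R. L. Karandikar, ``On pathwise stochastic integration,'' \emph{Stochastic Process. Appl.}, vol. 57, 1995.
\bibitem{Gli} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.
\end{thebibliography}
\end{document}
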